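\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title[An exact criterion for Stein's phenomenon]{An exact criterion for Stein's phenomenon in entire one-parameter exponential families under a third moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider estimation of the means of independent observations from one-parameter natural exponential families under quadratic risk, when the natural parameters range over the whole line. We find a condition on the variance which is necessary for the maximum likelihood estimator to be inadmissible in some dimension. Under a growth restriction on the third moment it is also sufficient. The restriction holds, for instance, for every family with bounded support or a log-concave density. If the standardized third absolute moment grows more slowly than any power of the parameter in one direction, three components suffice. Examples show that the critical dimension can be arbitrarily large, that a family with a positive analytic density can be free of Stein's phenomenon in all dimensions, and that two families free of it can produce it together.

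\bigskip
\noindent Keywords: exponential families, Stein's phenomenon, admissibility, critical dimension, improved estimation, quadratic risk

\bigskip
\noindent AMS Subject Classification: 62C15, 62F10
\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe a vector $X=(X_1,\dots,X_d)$ with independent components, and that each $X_i$ has a distribution $\P_{\theta_i}$ from a natural exponential family
\begin{equation}\label{fam}
\P_t(dx)=\exp\{tx-\psi(t)\}\,\nu(dx),\qquad t\in\R .
\end{equation}
Here $\nu$ is a nondegenerate probability measure, which may depend on $i$ and need not have a density. We assume throughout that the family is \emph{entire}, i.e. $\psi$ is finite on the whole line. Its mean and variance are $\mu=\psi'$ and $v=\sigma^2=\psi''$.

The vector of means is to be estimated with the risk
\begin{equation}\label{risk}
\cR(\theta,\delta)=\E_\theta\norm{\delta(X)-\E_\theta X}^2,\qquad \theta\in\R^d .
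\end{equation}
The maximum likelihood estimator (MLE) is $\delta^0=X$. It is admissible for $d=1$ by Karlin's theorem \cite{Karlin}, and for $d=2$ by a theorem of Brown and Hwang \cite{BH}. We say that a family exhibits \emph{Stein's phenomenon} if the MLE is inadmissible for some $d$ when all components are drawn from this family. The least such $d$ is the \emph{critical dimension}.

For the normal family the critical dimension is three \cite{Stein,JS}, and Brown \cite{B66} showed that inadmissibility from dimension three on is the rule in location problems. For exponential families the picture is much less complete. Peng \cite{Peng} proved that the Poisson family also has critical dimension three. Hudson \cite{Hudson}, Berger \cite{Berger} and Hwang \cite{Hwang} constructed improved estimators in models where integration or summation by parts gives an unbiased estimate of the risk difference. No such identity is available for the mean of a general family \eqref{fam}. Fathi et al. \cite{FGRS} extended the James--Stein result to large dimensions under assumptions such as two-sided bounds on Stein kernels. In the opposite direction, Gutmann \cite{Gutmann} proved that the phenomenon is impossible on finite sample spaces, and Brown \cite{B80} showed that weights in the loss can postpone or remove it.

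Kologrivova and Pchelintsev \cite{KP} studied a shrinkage of constant length in Hudson's class, and also in a model where Hudson's identity fails. They assume that the parameter set is bounded. This raises the question of which exponential families allow improved estimation when neither an identity nor a bound on the parameter is available.

The goal of this paper is to answer this question for the problem \eqref{fam}--\eqref{risk}, under a growth restriction on the third moment. The answer depends on the variance alone. For $\eps<v(0)$ let $I(\eps)$ be the largest open interval around zero on which $v>\eps$. In the simplest case, when $\nu$ has bounded support, Stein's phenomenon occurs if and only if
\begin{equation}\label{simple}
\int_{I(\eps)}t^2v(t)\,dt\ \ge\ \eps^{-\gamma}\qquad\text{for some $\gamma>0$ and all small $\eps$.}
\end{equation}
To our knowledge, no necessary and sufficient condition was known even in this case.

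Necessity is proved by the differential inequality method of \cite{HL,Karlin}, combined with an induction over the faces of a box. This induction is a quantitative counterpart of the stepwise Bayes arguments used for finite sample spaces. For sufficiency we begin with an improvement on a bounded set and move its cost to infinity, one coordinate at a time. The scheme is guided by the link between inadmissibility and transience \cite{B71} and by the flow criterion for transience \cite{Lyons}, although neither result is used.

In Sect. 2 we define the estimates and prove the main result, Theorem~\ref{Th1}. In Sect. 3 we apply it to particular families.

\section{Main results}

We look for improved estimates of the form
\begin{equation}\label{est}
\delta^*=X-\frac1\Gamma\sum_{n\ge0}w_n\,f_n(X_{i_n})\,\one\{X\in B_{n+1}\}\,\mathbf e_{i_n}.
\end{equation}
Here $B_0\subset B_1\subset\dots$ are boxes in $\R^d$, and $B_{n+1}$ is obtained from $B_n$ by lengthening its $i_n$-th side. The $\mathbf e_i$ are the coordinate vectors, the $f_n$ are bounded functions, and $w_n,\Gamma$ are positive numbers. The $n$-th term yields a gain on $B_n$ at the price of a much smaller loss on $B_{n+1}$. The next term pays for this loss.

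To allow components of different types, fix a finite collection $\cF$ of families \eqref{fam}. For each of them put
$$
\rho(t)=\int|x-\mu(t)|^3\,\P_t(dx),\qquad
W_N(L)=\int_{I(L^{-N})\setminus[-L,L]}t^2v(t)\,dt .
$$
We use two conditions.

\smallskip
\noindent$\mathbf C$: {\it there is $N>0$ such that, for every sufficiently large $L$, at least one family in $\cF$ has $W_N(L)\ge L$.}

\smallskip
\noindent$\mathbf M$: {\it there is $a>0$ such that $\rho(t)\le(2+|t|)^a(1+v(t))^{3/2}$ for all $t\in\R$ and all families in $\cF$.}

\smallskip
Condition $\mathbf C$ is the criterion, and $\mathbf M$ is a regularity assumption. Note that $\mathbf M$ allows the variance to be arbitrarily small.

\begin{thm}\label{Th1}
Let the components of $X$ be independent and belong to families from a finite collection $\cF$ of entire families \eqref{fam}.\\
a) If $\mathbf C$ fails, the MLE is admissible for every $d$. For a given $d$ it is enough that $\mathbf C$ fails with $N=d(2d+2)^d$.\\
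b) If $\mathbf C$ and $\mathbf M$ hold, there is $d_0$ with the following property. Whenever each family in $\cF$ supplies at least $d_0$ components, some estimate \eqref{est} satisfies $\cR(\theta,\delta^*)<\cR(\theta,\delta^0)$ for all $\theta\in\R^d$.\\
c) Such an estimate also exists whenever each of some three components satisfies $\rho(t)/\sigma^3(t)=|t|^{o(1)}$ as $t\to+\infty$ or as $t\to-\infty$.

In particular, an entire family satisfying $\mathbf M$ exhibits Stein's phenomenon if and only if it satisfies $\mathbf C$.
\end{thm}

Below, $\lesssim$ means an inequality up to a constant factor. The factor depends only on $d$ in the proof of a), and is absolute in the lemmas.

\medskip
{\bf Proof of a).} Let $X-g(X)$ be at least as good as $X$. Then $h(\theta)=\E_\theta\norm{g}^2$ is finite and $G(\theta)=\E_\theta g$ is smooth. Moreover,
\begin{equation}\label{div}
h\le2\sum_{i=1}^d\partial_iG_i,\qquad \partial_iG_i=\E_\theta(X_i-\E_\theta X_i)g_i .
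\end{equation}
Let $N=d(2d+2)^d$. There are arbitrarily large $L$ with $W_N(L)<L$ for all families in $\cF$. Fix such an $L$ and put $\eps=L^{-N}$. For each family the interval $I(\eps)=(s,t)$ is then bounded, and $v(s)=v(t)=\eps$.

First we show that for each family there are sets $D_u\subset\R$, $u\in[s,t]$, such that
\begin{equation}\label{comp}
\P_u\le e(\P_s+\P_t)\ \text{ outside }D_u,\qquad \int_s^t\P_u(D_u)\,du\lesssim L .
\end{equation}
Take $D_u=\R$ for $|u|\le2L$. By symmetry it remains to treat $2L<u\le t$. Put $y=\mu(t)-x$ and $D_u=\{y>1/t\}$. We have
$$
\frac{d\P_u}{d\P_t}=\exp\Big\{(t-u)y-\int_u^t(z-u)v(z)\,dz\Big\}.
$$
For $u\in[L,t]$ the last integral lies in $[0,1]$, because $W_N(L)<L$. This gives the first part of \eqref{comp}. If $y>1/t$, then $(t-L)y\ge1/2$, and so
$$
\int_L^te^{(t-u)y}du\le\frac{e^{(t-L)y}}{y}\lesssim\int_L^t(u-L)^2y^2e^{(t-u)y}du .
$$
Integrate this against $\P_t$. Since $\E_uy^2=v(u)+(\mu(t)-\mu(u))^2\le v(u)+L^2u^{-4}$, we obtain
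$$
\int_L^t\P_u(y>1/t)\,du\lesssim\int_L^tu^2\,\E_uy^2\,du\le2L .
$$
Thus \eqref{comp} holds.

Now consider the box $\prod_i[s_i,t_i]$ formed by these intervals. Let $S$ be one of its $k$-dimensional faces, and $\mathcal K$ the set of free coordinates of $S$. For $j\notin\mathcal K$ the Cauchy--Schwarz inequality gives $2\partial_jG_j\le2\eps+\E_\theta g_j^2/2$ on $S$. Hence, by \eqref{div},
\begin{equation}\label{face}
h\le4\sum_{i\in\mathcal K}\partial_iG_i+4d\eps\qquad\text{on }S .
\end{equation}
For $T\ge1$ let $H_k(T)$ be the maximum, over all $k$-dimensional faces, of the integral of $h$ over the part of the face where all free coordinates lie in $[-T,T]$. For $k=0$ this is the largest value at a vertex, so $H_0\le4d\eps$.

Let $k\ge1$, and put
$$
\chi=\prod_{i\in\mathcal K}\min\{1,(2-|\theta_i|/T)_+\},\qquad
U=\int_S\chi^2h,\qquad Z=T^d\sqrt{H_{k-1}(2T)} .
$$
By \eqref{div}, $U$ is finite. Multiply \eqref{face} by $\chi^2$ and integrate by parts. As $|G_i|\le\sqrt h$, the boundary terms are $\lesssim Z$. Therefore
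$$
U\lesssim Z+T^d\eps+\frac1T\int_S\chi\,\E_\theta\norm{g}.
$$
Split the expectation according to whether $X_j\in D_{\theta_j}$ for all $j\in\mathcal K$. By \eqref{comp},
$$
\E_\theta\norm{g}\le\Big(h(\theta)\prod_{j\in\mathcal K}\P_{\theta_j}(D_{\theta_j})\Big)^{1/2}
+e\sum_{j\in\mathcal K}\ \sum_{z\in\{s_j,t_j\}}h(\theta^{j,z})^{1/2},
$$
where $\theta^{j,z}$ is $\theta$ with its $j$-th coordinate replaced by $z$. The points $\theta^{j,z}$ lie on faces of dimension $k-1$. So $T^{-1}\int_S\chi\,\E_\theta\norm g\lesssim T^{-1}\sqrt{UL^d}+Z$, and we arrive at
$$
H_k(T)\lesssim L^dT^{-2}+T^d\sqrt{H_{k-1}(2T)}+T^d\eps .
$$
Take $T_d=L^d$ and $T_{k-1}=T_k^{2d+2}$, so that $T_0=1/\eps$. Induction on $k$ gives $H_k(T_k)\lesssim1/T_k$. For large $L$ the box contains $[-1,1]^d$, whence $\int_{[-1,1]^d}h\lesssim L^{-d}$. Letting $L\to\infty$, we find that $g=0$ almost everywhere. This proves a). \qed

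\medskip
For b) and c) we need four lemmas. For a scalar observation $X$ and a bounded function $f$, write
$$
\cD f(t)=\frac{d}{dt}\E_tf(X)=\E_t(X-\mu(t))f(X).
$$
The first lemma reduces the problem to one dimension.

\begin{lem}\label{relay}
Let $J_n\subset J_n'$ be the $i_n$-th sides of $B_n$ and $B_{n+1}$. Suppose that, for the family of $X_{i_n}$ and all $t\in\R$,
\begin{equation}\label{step}
\cD f_n(t)\ge\P_t(J_n)-\beta_n\P_t(J_n'),\qquad |f_n|\le M_n\one_{J_n'},
\end{equation}
where $0<\beta_n\le1/4$ and $M_n>0$. Put $w_0=1$ and $w_{n+1}=2\beta_nw_n$. If $\Gamma=\sum_nw_nM_n^2/\beta_n$ is finite, then
$$
\cR(\theta,\delta^*)-\cR(\theta,\delta^0)\le-\frac1\Gamma\sum_nw_n\beta_n\P_\theta(B_{n+1}).
$$
\end{lem}

{\bf Proof.} Let $g$ be the series in \eqref{est}, and $H$ the last sum above. The Cauchy--Schwarz inequality shows that the series converges uniformly and that $\E_\theta\norm g^2\le\Gamma H$. By independence and \eqref{step},
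$$
\E_\theta\langle X-\E_\theta X,g\rangle\ge\sum_nw_n\big(\P_\theta(B_n)-\beta_n\P_\theta(B_{n+1})\big)\ge2H-H=H .
$$
So the risk difference is at most $H/\Gamma-2H/\Gamma$. \qed

\medskip
In the next three lemmas $X$ and $\theta$ are scalar and the family is fixed. The number $Q$ exceeds a constant that depends only on the family, and $K=10\log Q$. For $x\in\mu(\R)$ we introduce the normalized likelihood
$$
\lambda_x(\theta)=e^{\theta x-\psi(\theta)}\big/\max_te^{tx-\psi(t)},\qquad\text{so that}\quad \lambda_x'=(x-\mu)\lambda_x .
$$
We use three elementary facts.

(F1) \emph{Monotone likelihood ratio.} Let $f_1,f_2\ge0$ vanish on $(z,\infty)$ and on $(-\infty,z)$ respectively. Then $\E_\theta f_1/\E_\theta f_2$ is nonincreasing. One may replace $\E_\theta f_1$ by $\lambda_x$ with $x\le z$, or $\E_\theta f_2$ by $\lambda_x$ with $x\ge z$.

(F2) \emph{Chernoff's bound.} We have $\P_\theta(X\ge x)\le\lambda_x(\theta)$ if $\mu(\theta)\le x$, and $\P_\theta(X\le x)\le\lambda_x(\theta)$ if $\mu(\theta)\ge x$.

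(F3) If $\rho\le Q\sigma^3$ on an interval containing zero, then on this interval
$$
\E_\theta|X-\mu|\ge\frac\sigma Q,\qquad \Big|\Big(\frac1\sigma\Big)'\Big|\le\frac Q2,\qquad \sigma(\theta)\ge\frac1{Q\max(1,|\theta|)} .
$$
The first two bounds hold pointwise, since $\sigma^4\le\rho\,\E_\theta|X-\mu|$ and $|v'|\le\rho$. The third follows by integration.

\begin{lem}\label{cover}
Let $s\le-1$, $t\ge1$ and $J=[\mu(s),\mu(t)]$, and let $\rho\le Q\sigma^3$ on $[2s,2t]$. There is a nondecreasing function $u$, equal to $0$ left of $J$ and to $F=68Q^2(t-s)$ right of $J$, such that $\cD u(\theta)\ge\P_\theta(J)$ for all $\theta\in\R$.
\end{lem}

{\bf Proof.} Take
$$
u(x)=64Q^2\int_s^t\one\{x>\mu(r)\}\,dr+4Q^2t\,\one\{x>\mu(t)\}+4Q^2|s|\,\one\{x\ge\mu(s)\}.
$$
Each indicator makes a nonnegative contribution to $\cD u$.

Let $\theta\in[s,t]$, $\sigma=\sigma(\theta)$ and $\omega=1/(16Q\sigma)$. By (F3), $\omega\le t-s$. Also by (F3), every $r\in[s,t]$ with $|r-\theta|\le\omega$ has $\sigma(r)\le2\sigma$, and hence $|\mu(r)-\mu(\theta)|\le\sigma/(4Q)$. For such $r$,
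$$
\cD\one\{x>\mu(r)\}(\theta)\ge\tfrac12\E_\theta|X-\mu(\theta)|-|\mu(r)-\mu(\theta)|\ge\sigma/(4Q).
$$
These $r$ fill an interval of length at least $\omega$, so $\cD u(\theta)\ge1$.

For $\theta\ge t$ we write
$$
\cD\one\{x>\mu(t)\}(\theta)=\P_\theta(X\le\mu(t))\ \E_\theta\big(\mu(\theta)-X\mid X\le\mu(t)\big).
$$
The conditional expectation is at least $\frac12\E_\theta|X-\mu(\theta)|$ for $\theta\le2t$, and at least $\mu(2t)-\mu(t)$ for $\theta\ge2t$. By (F3) both quantities are at least $1/(4Q^2t)$. The case $\theta\le s$ is symmetric. \qed

\medskip
The function $u$ has to be brought back to zero at a small cost. Call a bounded function $\varphi$ a \emph{switch on the interval $J$ with rate $\gamma$} if it equals $1$ left of $J$, equals $0$ right of $J$, and
$$
-\cD\varphi(\theta)\le\gamma\,\P_\theta(J)\qquad\text{for all }\theta\in\R .
$$
It is then also a switch on every larger interval. If $\varphi$ is a switch on $J$ for the family of $-X$, then $1-\varphi(-x)$ is a switch on $-J$ for the family of $X$, with the same rate.

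\begin{lem}\label{local}
Let $\theta_0\in\R$ and $\ell>0$ satisfy
$$
\ell\big(\mu(\theta_0+\ell)-\mu(\theta_0-\ell)\big)\le1,\qquad \ell\sigma(\theta_0)\ge Q^{-2},\qquad\rho(\theta_0)\le Q\sigma^3(\theta_0).
$$
Put $\eta=K/\ell$, and suppose that $A^*=[\mu(\theta_0)-9\eta,\mu(\theta_0)+9\eta]\subset\mu(\R)$. Then there is a switch $\varphi$ on $A^*$ with rate $\lesssim\eta$ and $|\varphi|\le Q^7$.
\end{lem}

{\bf Proof.} Write $\mu_0=\mu(\theta_0)$, $\sigma_0=\sigma(\theta_0)$ and $A=[\mu_0-\eta,\mu_0+\eta]$. The first assumption gives $\E_{\theta_0}e^{\ell|X-\mu_0|}\le2e$. Hence $\P_{\theta_0}(A^c)\le2eQ^{-10}$ and $\E_{\theta_0}|X-\mu_0|\le\eta$. Let $z$ be a median of $\P_{\theta_0}$. The sets $A_-=A\cap(-\infty,z]$ and $A_+=A\cap[z,\infty)$ have $\P_{\theta_0}$-probability at least $1/3$.

We have $\E_{\theta_0}|X-z|\ge\sigma_0/(2Q)$ and $\E_{\theta_0}(X-z)^2\le2\sigma_0^2$. By the Paley--Zygmund inequality, $|X-z|\ge\sigma_0/(4Q)$ with probability at least $1/(32Q^2)$. Consequently the set
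$$
\Omega=\{(x,y)\in A_-\times A_+:\ y-x\ge\sigma_0/(4Q)\}
$$
has probability at least $Q^{-3}$ under $\P_{\theta_0}\otimes\P_{\theta_0}$.

For each $(x,y)\in\Omega$ we construct a function $\Psi$ such that
\begin{equation}\label{psi}
-\Psi'(\theta)\lesssim\eta\,\P_\theta(A^*),\qquad\theta\in\R .
\end{equation}
Put $\Lambda=(\lambda_x-\lambda_y)/(y-x)$. This function has a single zero $\theta^*$, and $x\le\mu(\theta^*)\le y$. It is positive to the left of $\theta^*$, and everywhere $\Lambda\le(\theta^*-\theta)\lambda_x$. Also
$$
-\Lambda'=\lambda_y+(\mu-x)\Lambda=\lambda_x+(\mu-y)\Lambda\le1,
$$
where we use the first expression for $\theta\ge\theta^*$ and the second for $\theta\le\theta^*$.

Suppose that $\theta^*\le\theta_0$, and define $\Psi=\P_\theta(X\le x)+\lambda_x+2\Lambda/\ell$. Differentiation gives
\begin{align}
-\Psi'&=\E_\theta(X-x)_++(\mu-x)(\Psi-1)+2\lambda_y/\ell\label{left}\\
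&=\E_\theta(y-X)\one\{X\le x\}+(\mu-y)\Psi+(y-x+2/\ell)\lambda_x .\label{right}
\end{align}
We distinguish three positions of $\mu(\theta)$.

If $\mu(\theta)$ is left of $A$, then $\theta<\theta^*$, and $\Psi\ge1$ by (F2). So \eqref{left} yields
$$
-\Psi'\le2\eta\P_\theta(A)+\E_\theta(X-x)\one\{X\ge z\}+2\lambda_y/\ell .
$$
By (F1), the ratio of the last two terms to $\P_\theta(A_-)$ is at most its value at $\theta_0$, which is $\lesssim\eta$.

If $\mu(\theta)$ is right of $A$, then $\theta>\theta_0+\ell\ge\theta^*+\ell$. Thus $2\Lambda/\ell\le-2\lambda_x$, and $\Psi\le0$ by (F2). We drop the middle term of \eqref{right} and compare the other two with $\P_\theta(A_+)$ in the same way.

If $\mu(\theta)\in A$, then
$$
\E_\theta|X-\mu(\theta)|=2\E_\theta(X-\mu(\theta))_\pm\le2\E_{\theta_0}|X-\mu(\theta)|\le4\eta .
$$
Here we use stochastic monotonicity, with the sign $+$ for $\theta\le\theta_0$ and $-$ otherwise. Hence $\P_\theta(A^*)\ge1/2$, while the definition of $\Psi$ gives $-\Psi'\le2\eta+2\eta+2/\ell$.

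This proves \eqref{psi} when $\theta^*\le\theta_0$. If $\theta^*>\theta_0$, the mirror argument applies to $\Psi=\P_\theta(X<y)-\lambda_y+2\Lambda/\ell$.

Finally, average $\Psi$ with respect to $\P_{\theta_0}\otimes\P_{\theta_0}$ conditioned on $\Omega$. The coefficients of $\lambda_x$ and $\lambda_y$ in $\Psi$ are at most $9Q^3$ in absolute value, and
$$
\lambda_x(\theta)\,\P_{\theta_0}(dx)=\lambda_x(\theta_0)\,\P_\theta(dx).
$$
So the average equals $\E_\theta\varphi(X)$, where $\varphi$ is a mixture of unit steps located in $A$ plus a function that vanishes outside $A$ and is bounded by $18Q^6$. By \eqref{psi}, $\varphi$ is the required switch. \qed

\begin{lem}\label{global}
Let $\rho\le Q\sigma^3$ on $[0,T]$. Suppose that $K^5\le r\le T/2$ and $\Delta:=\mu(T)-\mu(r)\ge K^5/T$. Then there is a switch $\varphi$ on $J=[\mu(0),\mu(T)]$ with $|\varphi|\le Q^7$ and rate
$$
K^9\max\Big\{\frac1r,\frac1{r^2\Delta}\Big\}.
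$$
\end{lem}

{\bf Proof.} \emph{Case 1: $R(\mu(T)-\mu(R))\ge K^3$ for some $R\in[r/2,T]$.}
Divide $[R/2,R]$ from left to right into cells $[\theta_j-\ell_j,\theta_j+\ell_j]$ with
$$
\ell_j\big(\mu(\theta_j+\ell_j)-\mu(\theta_j-\ell_j)\big)=1,
$$
except that for the last cell the product may be smaller. There are finitely many cells, and $\sum\ell_j=R/4$. Let $A_j^*$ be the corresponding intervals from Lemma~\ref{local}. For all $z\in\R$ and $\ell>0$,
\begin{equation}\label{count}
\sum\big\{\ell_j:\ \ell_j\le\ell,\ |\mu(\theta_j)-z|\le18K/\ell_j\big\}\lesssim K\ell .
\end{equation}
Indeed, consider the cells in this sum with $\omega/2<\ell_j\le\omega$, other than the last cell. Their images under $\mu$ do not overlap, have length at least $1/\omega$, and lie within $38K/\omega$ of $z$. So there are $\lesssim K$ of them, and we sum over $\omega=\ell,\ell/2,\dots$

Each $\mu(\theta_j)$ is at distance at least $K^3/R$ from both ends of $J$. For the left end this holds because $\theta_j\ge1$ and $K^3/R\le2K^{-2}\le\mu(1)-\mu(0)$. Thus $A_j^*\not\subset J$ implies $\ell_j\le9R/K^2$. By \eqref{count}, applied at the two ends of $J$, these $\ell_j$ have sum $\lesssim R/K$. Discard these cells, and discard the last cell if its $\ell_j$ is below $R/16$. The remaining $\ell_j$ have sum at least $R/8$.

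The remaining cells satisfy $\ell_j\sigma(\theta_j)\ge Q^{-2}$. For the last cell this follows from the third bound in (F3). For any other cell, $\ell_j\sigma(\theta_j)<1/Q$ would give $\sigma\le2\sigma(\theta_j)$ on the cell, and the defining product would be below $8/Q^2$. So Lemma~\ref{local} provides switches $\varphi_j$ on $A_j^*$.

Select a remaining cell with the largest $\ell_j$, remove all cells whose intervals $A^*$ meet $A_j^*$, and repeat. The selected intervals are disjoint, and by \eqref{count} the selected cells have $\sum\ell_j\gtrsim R/K$. Take $\varphi=\sum\ell_j\varphi_j/\sum\ell_j$ over these cells. Then
$$
-\cD\varphi\lesssim\frac{K^2}R\sum\P_\theta(A_j^*)\le\frac{2K^2}r\,\P_\theta(J).
$$

\emph{Case 2: $\theta(\mu(T)-\mu(\theta))<K^3$ for all $\theta\in[r/2,T]$.}
Put $Y=\mu(T)-X$ and $\eta=K^4/r$. Then $\Delta\le\eta\le1/K$, so the set $A=\{0\le Y\le\eta\}$ is contained in $J$. For $\theta\in\{r,T\}$,
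$$
\E_\theta e^{\theta Y/2}=\exp\int_{\theta/2}^\theta(\mu(T)-\mu(t))\,dt\le e^{K^3},
$$
and therefore
$$
\E_\theta Y\one\{Y>K^4/\theta\}\le\theta^{-1}K^4e^{K^3-K^4/2}\le\theta^{-1}Q^{-3}.
$$
By (F3), $\Delta\ge1/(4Q^2r)$ and $\P_T(Y\ge0)\ge(\E_TY_+)^2/v(T)\ge1/(4Q^2)$. It follows that
\begin{equation}\label{tails}
\E_rY\one\{Y>\eta\}\le\Delta/4,\qquad\E_T(Y\mid Y\ge0)\le2K^4/T\le\Delta/4 .
\end{equation}
Since $\E_rY=\Delta$, we also have $\E_rY\one_A\ge3\Delta/4$. Define
$$
\varphi=\one\{Y>\eta\}+(2Y/\Delta-1/2)\one_A,\qquad\Phi(\theta)=\E_\theta\varphi .
$$
Then $-1/2\le\varphi\le2\eta/\Delta\le Q^7$ and $\Phi(r)\ge1$. Since $\varphi\le(2Y/\Delta-1/2)\one\{Y\ge0\}$, \eqref{tails} gives $\Phi(T)\le0$. Both $\varphi-1$ and $\varphi$ change sign once, from plus to minus, as $x$ increases. By (F1), $\Phi\ge1$ on $(-\infty,r]$ and $\Phi\le0$ on $[T,\infty)$. The identity $-\Phi'=\E_\theta Y\varphi-\Phi\,\E_\theta Y$ now yields
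$$
-\Phi'\le\frac{2\eta^2}\Delta\P_\theta(A)+
\begin{cases}\E_\theta Y_-,&\theta\le r,\\
\E_\theta Y\one\{Y>\eta\}+\frac12\E_\theta Y_+,&\theta\ge r.\end{cases}
$$
At $\theta=r$, both $\E_\theta Y_-$ and $\E_\theta Y\one\{Y>\eta\}$ are at most $\E_\theta Y\one_A$. By (F1) the first inequality persists for $\theta\le r$, and the second for $\theta\ge r$. As $\E_\theta Y\one_A\le\eta\P_\theta(A)$, the rate is at most $2\eta^2/\Delta+2\eta\le4K^8/(r^2\Delta)$. \qed

\medskip
{\bf Proof of b).} Let $u$, $J$ and $F$ be as in Lemma~\ref{cover}, and let $\varphi$ be a switch with rate $\gamma$ on an interval $J'$, where $J\subset J'\subset\mu(\R)$. Then
\begin{equation}\label{move}
f=u+F(\varphi-1)\quad\text{satisfies \eqref{step} with}\quad\beta=F\gamma,\quad M=F(1+\sup|\varphi|),
\end{equation}
and with any larger $\beta$ and $M$. Note that $\nu(J')>0$. Otherwise $\varphi$ would be a nonconstant decreasing step almost everywhere, giving $-\cD\varphi>0=\gamma\P_\theta(J')$. In the constructions below, the sides belonging to unused components are taken to be $\R$. Thus some box has positive probability, and the gain in Lemma~\ref{relay} is strict at every $\theta$.

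We claim that there is $b>0$ with the following property. For every large $L$ one can find a family in $\cF$, a sign $\pm$ and a number $T\le L^b$ such that $\rho\le L^b\sigma^3$ on $\pm[0,2T]$, and there is a switch on $\mu(\pm[0,T])$ with rate $L^{-1/2}$ and $|\varphi|\le L^{7b}$.

Since $W_N$ increases with $N$, we may take $N\ge3$ in $\mathbf C$. Apply $\mathbf C$ at the levels $L^{(4N)^j}$, $j=0,\dots,2|\cF|$. At each level, for some family, one half-line contributes at least half of that level to $W_N$. Two levels $L'<L''$ share the family and the half-line. By reflection we may assume that it is the positive one.

Either $I((L')^{-N})$ ends before $(L')^N$, or $v\ge(L')^{-N}$ on $[L',(L')^N]$. In both cases
$$
\int_{L'}^{(L')^N}t^2v(t)\,dt\ge L'/2 .
$$
Splitting the range into dyadic intervals, we find $r\in[L',(L')^N]$ with $r^2(\mu(2r)-\mu(r))\ge L^{2/3}$. Put $T=(L')^{3N}$ and $\Delta=\mu(T)-\mu(r)$. Then $r^2\Delta\ge L^{2/3}$ and $T\Delta\ge L$. The level $L''$ shows that $v\ge(L'')^{-N}$ on $[0,L'']\supset[0,2T]$. All these levels are bounded by a fixed power of $L$. So $\mathbf M$ gives $\rho\le L^b\sigma^3$ on $[0,2T]$, and also $T\le L^b$, with $b$ independent of $L$. Lemma~\ref{global} with $Q=L^b$ proves the claim.

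Now take $L_0$ large, $p=8b+2$ and $L_{k+1}=L_k^p$. Choose $d_0$ components from each family. Their sides will have the form $\mu([s,t])$, with $[s,t]=[-1,1]$ initially. At stage $k\ge0$ take the family and the interval $\pm[0,T]$ supplied by the claim for $L=L_{k+1}$. For the $d_0$ components of this family, one after another, replace $[s,t]$ by its union with $\pm[0,T]$ and use the function \eqref{move}.

Before stage $k$ we have $[s,t]\subset[-L_k^b,L_k^b]$ and $\rho\le L_k^b\sigma^3$ on $[2s,2t]$, so $F\le L_k^{4b}$. Hence the steps of stage $k$ satisfy \eqref{step} with $\beta_n=1/L_k$ and $M_n=L_k^q$, where $q$ depends only on $b$. For $k\ge1$ their weights are at most $(2/L_{k-1})^{d_0}=2^{d_0}L_k^{-d_0/p}$. Thus $\Gamma<\infty$ when $d_0>p(2q+1)$, and Lemma~\ref{relay} gives b). \qed

\medskip
{\bf Proof of c).} After reflections, the assumption holds as $t\to+\infty$ for all three components. Let $\alpha=1/300$, take $t_0$ large, and put $t_{k+1}=t_k^{3/2}$. At stage $k$ we enlarge the three sides in turn from $\mu([-1,t_k])$ to $\mu([-1,t_{k+1}])$.

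Set $T=t_{k+1}$, $Q=T^\alpha$ and $r=T/Q^3$. Then $\rho\le Q\sigma^3$ on $[-2,2T]$, and (F3) gives $\Delta\ge1/(4Q^2r)=Q/(4T)$. Lemma~\ref{global} provides a switch with rate $Q^6/T$, and Lemma~\ref{cover} gives $F\le Q^3t_k$. By \eqref{move} we may take
$$
2\beta_n=t_k^{-1/2+14\alpha},\qquad M_n=t_k^{1+16\alpha}.
$$
Since $\prod_{j<k}t_j=(t_k/t_0)^2$, the weights at stage $k$ are at most $(t_k/t_0)^{-3+84\alpha}$. This stage therefore contributes $O(t_k^{-1/2+102\alpha})$ to $\Gamma$. The sum over $k$ converges, and the theorem is proved. \qed

\section{Examples and corollaries}

In this section we check the conditions of Theorem~\ref{Th1} for several classes of generating measures $\nu$. The components of $X$ are always independent.

\medskip
\textbf{Example 1.} Let $\nu$ have a log-concave density. Then so does every $\P_t$, and $\rho/\sigma^3$ is bounded by an absolute constant by the moment comparison for log-concave laws \cite{LV}. For the Poisson family $\rho\le(v+3v^2)^{3/4}$, and $v\to\infty$ as $t\to+\infty$. In both cases $\mathbf M$ and the assumption of c) hold. Together with \cite{BH} this gives the following result.

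\begin{cor}
Let each component be Poisson or belong to an entire family with a log-concave density, the families being possibly different. Then the MLE is admissible if and only if $d\le2$.
\end{cor}

\textbf{Example 2.} Let $\psi$ grow at most polynomially. This holds when $\nu$ has bounded support, or tails of order $\exp(-|x|^{\alpha})$ with $\alpha>1$. By convexity, $R(t)=1+\max_{|u-t|\le1}|\mu(u)|$ grows at most polynomially too. Since $\E_te^{\pm X/R(t)}\le e$, we have $\rho\lesssim R^3$, and $\mathbf M$ holds.

Clearly $\mathbf C$ implies \eqref{simple}. Conversely, $\int_{-L}^Lt^2v(t)\,dt\le L^2(\mu(L)-\mu(-L))\le L^{a}$ for some $a$ and all large $L$. So \eqref{simple} gives $W_N(L)\ge L^{\gamma N}-L^a$, which exceeds $L$ if $N$ is large.

\begin{cor}\label{poly}
An entire family with $\psi$ of at most polynomial growth exhibits Stein's phenomenon if and only if \eqref{simple} holds.
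\end{cor}

For finite support $v$ decays exponentially, and we recover the corresponding case of \cite{Gutmann}. For another illustration, let $\nu$ be the beta distribution with parameters $p,q$. As $t\to-\infty$, the variable $|t|X$ converges with all moments to a gamma variable. So the critical dimension is three by c). Now add atoms at $0$ and $1$. Then $v(t)\asymp|t|^{-2-p}$ at $-\infty$ and $v(t)\asymp t^{-2-q}$ at $+\infty$, and by Corollary~\ref{poly} the phenomenon survives if and only if $\min(p,q)<1$. In particular, arbitrarily small atoms at both ends of the uniform distribution remove it in every dimension.

\medskip
\textbf{Example 3.} Let $\nu$ have a density proportional to
\begin{equation}\label{analytic}
\exp\{-x^4-\cosh x\,\sin^2\pi x\}.
\end{equation}
For $t=4n^3$ with a positive integer $n$, the density of $\P_t$ is proportional to $e^{-V}$, where
$$
V(x)=(x-n)^2\big((x+n)^2+2n^2\big)+\cosh x\,\sin^2\pi x .
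$$
We have $V\lesssim1$ for $|x-n|\le e^{-n/2}$, so $\int e^{-V}dx\gtrsim e^{-n/2}$. Also $V\ge e^n(x-n)^2$ for $|x-n|\le1/2$, and $V\ge2n^2(x-n)^2$ everywhere, so $\int(x-n)^2e^{-V}dx\lesssim e^{-3n/2}$. By symmetry $v(\pm4n^3)\lesssim e^{-n}$. Hence $W_N(4n^3)=0$ for every $N$ and all large $n$, and a) applies.

\begin{cor}
In the family generated by the positive analytic density \eqref{analytic}, the MLE is admissible in every dimension.
\end{cor}

\textbf{Example 4.} Consider counts with
\begin{equation}\label{counts}
\nu(\{n\})\propto\exp\{-z_1-\dots-z_n\},\qquad n=0,1,2,\dots,
\end{equation}
where $z_1=1$ and all gaps $z_{n+1}-z_n$ are at least $1$. Then $\psi(t)=O(1+t^2)$, so $\mathbf M$ holds. Put $z_0=-\infty$. For $z_n\le t\le z_{n+1}$, the ratio of the probabilities of $n+k$ and $n$ is at most $e^{t-z_{n+1}-k(k-1)/2}$, with equality for $k=1$. For $n-k$ the same is true with $z_n-t$ in place of $t-z_{n+1}$. Therefore
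$$
v(t)\asymp\exp\{-\min_n|t-z_n|\},\qquad\rho\lesssim v .
$$
If the gaps are bounded, c) applies. If $z_{n+1}-z_n\le a\log(2z_n)$ for all $n$, then for large $L$ we have $v>L^{-a}$ on $[0,3L]$, and $[L,2L]$ contains some $z_n$. Thus $W_a(L)\gtrsim L^2$, and $\mathbf C$ holds.

Suppose instead that $z_{n+1}-z_n\ge(2N+2)\log(2z_n)$ for infinitely many $n$. For such $n$ put $L=2z_n$. Then $v\lesssim L^{-N-1}$ at $-L$ and at $z_n+(N+1)\log L$. So $W_N(L)=0$ when $n$ is large, and $\mathbf C$ fails with this $N$.

\begin{cor}\label{lattice}
The family \eqref{counts} exhibits Stein's phenomenon if and only if $z_{n+1}-z_n=O(\log z_n)$. For the gaps $z_{n+1}-z_n=1+a\log z_n$, $a>0$, the critical dimension is finite and tends to infinity with $a$.
\end{cor}

For instance, the weights $e^{-n^2}$ give critical dimension three, while the weights $e^{-n^\alpha}$ with $\alpha>2$ give admissibility in all dimensions.

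\medskip
\textbf{Example 5.} Let $n_1=3$ and $n_{k+1}=2^{n_k}$. Take two families \eqref{counts} with all gaps equal to $1$, except that $z_{n_k+1}-z_{n_k}=\log^2n_k$ for even $k$ in the first family and for odd $k$ in the second. By Corollary~\ref{lattice}, neither exhibits Stein's phenomenon.

Given a large $L$, let $k$ be the largest index with $n_k\le3L$. One of the two families has no long gap at $n_k$. All its gaps that meet $[0,3L]$ are at most $\log^2n_{k-1}=O((\log\log L)^2)$. This family has $W_1(L)\gtrsim L^2$. So the pair satisfies $\mathbf C$, and b) applies.

\begin{cor}
There are two entire families such that the MLE is admissible for any number of components from either one, but is inadmissible once sufficiently many components from both are combined.
\end{cor}

\section{Conclusion}

For independent observations from entire one-parameter exponential families satisfying $\mathbf M$, the existence of an improvement on the MLE in some dimension is decided by the explicit condition $\mathbf C$ on the variance. The improved estimates need neither a Stein-type identity nor a bounded parameter set.

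Condition $\mathbf M$ is used only for sufficiency, and we do not have a complete criterion without it. The bounds on the critical dimension in parts a) and b) of Theorem~\ref{Th1} are not claimed to be sharp, and the constants in \eqref{est} have not been tuned for practical use.

\end{document}
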